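\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of optimal broadcasting\\ in networks with random faulty nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One computer in a complete network of size $N$ has a message for all the others, each of which works independently with a fixed probability $0<p<1$. A working computer that has the message can forward one copy per time unit. How soon can all working computers be reached, with high probability? Grinshpon and Gurel-Gurevich showed that the answer is $(1+o(1))\frac{\log N}{\log(1+p)}$.

We give a short, self-contained proof of their theorem, for the same algorithm. A single inequality replaces their stage-by-stage comparison with branching processes. It shows that the ratio of uninformed to informed working computers, not counting the source, contracts in expectation at one rate throughout the random phase. The proof also bounds the algorithm's excess over the optimal time by $O(\sqrt{\log N})$.
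\end{abstract}

\section{Introduction and results}

Consider a complete network on $N$ nodes and fix $0<p<1$. One node, the \emph{source}, is active and holds a message. Every other node is \emph{active} with probability $p$, independently. An active node that holds the message is \emph{informed}. Only informed nodes can transmit, each to one node per time unit. The aim is to inform all active nodes quickly with high probability, meaning with probability tending to $1$ as $N\to\infty$. Put
$$L=\left\lceil\frac{\log N}{\log(1+p)}\right\rceil,\qquad \ell=\left\lceil\sqrt{\log N}\,\right\rceil,\qquad \tau=L+2\ell \ .$$

Grinshpon and Gurel-Gurevich \cite{GG} studied three algorithms for this problem. Their main result is that the third is asymptotically optimal (Theorems \ref{improved} and \ref{optimal} below), and our purpose is to simplify its proof. Their bounds for the first two algorithms follow from the same lemmas, so we include them. The proofs of Theorems \ref{naive} and \ref{cyclic} are not needed for the main result.

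In the \emph{naive algorithm}, all informed nodes transmit in every time unit, to addresses chosen independently and uniformly among the $N$ nodes.

\begin{thm}\label{naive}
With high probability, the running time of the naive algorithm is $(1+o(1))\big(\frac{1}{\log(1+p)}+\frac1p\big)\log N$.
\end{thm}

The \emph{cyclic algorithm}, attributed in \cite{GG} to Barak, has two phases. The first is the naive algorithm, stopped at a suitable time $(1+o(1))L$, which we take to be $\tau$. In the second, every node $i$ that is informed at time $\tau$ addresses $i+1,i+2,\ldots$ modulo $N$.

\begin{thm}\label{cyclic}
With high probability, the running time of the cyclic algorithm is at most $(1+o(1))\big(\frac{1}{\log(1+p)}+\frac1{-\log(1-p)}\big)\log N$.
\end{thm}

The \emph{improved cyclic algorithm} has the same first phase. The cycle of nodes is then cut into \emph{segments} of length $\ell$, one of which may be shorter. Call a segment \emph{good} if at time $\tau$ it contains an informed node and at least $p\ell/2$ active nodes. The message is first shared inside each segment. The active nodes of each good segment then work as a team, covering the following segments one after another in $\lceil 2/p\rceil$ time units each. Section \ref{sec:improved} gives the schedule.

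\begin{thm}\label{improved}
With high probability, the running time of the improved cyclic algorithm is at most
$$\frac{\log N}{\log(1+p)}+O\big(\sqrt{\log N}\big)=(1+o(1))\frac{\log N}{\log(1+p)} \ .$$
\end{thm}

No algorithm in this model has a smaller leading term.

\begin{thm}\label{optimal}
Let $K=K(N)\to\infty$, however slowly. For every algorithm, with high probability, the running time exceeds $\frac{\log N}{\log(1+p)}-K$.
\end{thm}

The main work is the analysis of the first phase. In \cite{GG} this phase is split into two stages, and each is coupled with a Galton--Watson process. These processes are controlled through martingale convergence, the Kesten--Stigum theorem and optional stopping. The coupling loses an $\epsilon$ in the growth rate, which is then sent to $0$ slowly.

We replace all of this by one inequality. If $n$ nodes are active and $k\ge2$ are informed, then one time unit divides the ratio
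$$\frac{n-k}{k-1}$$
by at least $1+\frac{n-1}{N}$ in expectation (Lemma \ref{contraction}). There is no error term and no further restriction on $k$, so no stages are needed. For the second phase, \cite{GG} passes to an auxiliary model in which nodes are informed independently. We instead count the informed nodes in a run of segments directly and apply the pigeonhole principle. The only outside tools in the paper are the inequalities of Bernoulli, Markov, Chebyshev and Cauchy--Schwarz.

\section{Related Works}

Pelc \cite{Pelc} surveys broadcasting in the presence of faults. Algorithms that tolerate faulty nodes and run in time $O(\log N)$ appear in \cite{DP,DDMM}. Random and sequential transmissions were also combined by Doerr and Fouz \cite{DF}, who reach time $(1+o(1))\log_2N$ without faults, and by Hoefler, Barak, Shiloh and Drezner \cite{HBSD}.

The naive algorithm was analyzed without faults by Frieze and Grimmett \cite{FG} and Pittel \cite{Pittel}, and with lost transmissions by Doerr, Huber and Levavi \cite{DHL}. Closest to our treatment of it are the general methods of Doerr and Kostrygin \cite{DK} and of Out, Rivera, Sauerwald and Sylvester \cite{ORSS}. Both start, as we do, from the mean and variance of the progress in one time unit. Both treat the growth of the informed set and the shrinking of its complement separately. The conclusion of Lemma \ref{firstphase} can also be deduced from the theorems of \cite{DK}, whose proofs construct a sequence of intermediate targets and estimate the probability of missing each one.

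We have not seen Lemma \ref{contraction} elsewhere. It is suggested by the classical fact that $(n-k)/k$ decays exponentially when $k$ solves the logistic equation. Iterating a contraction in expectation is known as multiplicative drift \cite{DJW}. Lemma \ref{bins} is standard. Lemma \ref{lowerbound} is the first moment bound of \cite{GG} without its coupling, and Lemma \ref{symmetry} is their symmetry argument. The union bounds and the second moment estimate in the proofs of Theorems \ref{naive} and \ref{cyclic} also follow \cite{GG}. The subset count in Lemma \ref{runs} is a known way to prove Chernoff bounds under negative correlation; see \cite{PS,IK}.

\section{Preliminaries}

The nodes are $0,\ldots,N-1$, and the source is $0$. The nodes know $N$ and $p$, but can learn which other nodes are active only through transmissions. As in \cite{GG}, a node may receive several messages at once, and a message may carry extra data, such as the time and the name of its sender. Logarithms are natural, implied constants may depend on $p$, and $N$ is large.

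Write $n$ for the number of active nodes and $k_t$ for the number of informed nodes after $t$ time units, so that $k_0=1$. The \emph{running time} is $T=\min\{t:k_t=n\}$. Put $\rho=(n-1)/N$. Since $n-1$ is binomial with parameters $N-1$ and $p$, Chebyshev's inequality shows that with high probability
\begin{equation}\label{typical}
|\rho-p|\le N^{-1/3} \ .
\end{equation}

\begin{lemma}\label{bins}
Send $k$ messages to independent uniform addresses. Among $u$ given nodes, let $X$ be the number that are addressed. Then
$$\E[X]\ge\frac{uk}{N+k-1}\qquad\text{and}\qquad \Var(X)\le\min\{\E[X],\,u-\E[X]\} \ .$$
\end{lemma}
\begin{proof}
A given node is missed with probability $\theta=(1-\frac1N)^k$, so $\E[X]=u(1-\theta)$. Bernoulli's inequality gives $1/\theta=(1+\frac1{N-1})^k\ge1+\frac{k}{N-1}$, which yields the first claim. Two given nodes are both missed with probability $(1-\frac2N)^k\le\theta^2$. The covariances are therefore nonpositive, and $\Var(X)\le u\theta(1-\theta)$.
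\end{proof}

\section{The Naive Algorithm}

Whenever $k_t\ge2$, define
$$R_t=\frac{n-k_t}{k_t-1}=\frac{n-1}{k_t-1}-1 \ .$$

\begin{lemma}\label{contraction}
Condition on the set of active nodes and on the first $t$ time units of the naive algorithm. If $k_t\ge2$, then
$$\E[R_{t+1}]\le\frac{R_t}{1+\rho} \ .$$
\end{lemma}
\begin{proof}
Write $k=k_t$. We may assume $k<n$, as otherwise both sides vanish. Let $X=k_{t+1}-k$ and $\mu=\E[X]$. Lemma \ref{bins}, with $u=n-k$, gives $\frac{\mu}{k}\ge\frac{n-k}{N+k-1}$ and $\E[X^2]\le\mu+\mu^2$. By Cauchy--Schwarz,
$$\E\left[\frac{X}{k-1+X}\right]\ge\frac{\mu^2}{\E[X(k-1+X)]}\ge\frac{\mu}{k+\mu}\ge\frac{n-k}{N+n-1} \ .$$
Since $R_t-R_{t+1}=\frac{n-1}{k-1}\cdot\frac{X}{k-1+X}$, it follows that
\[
\E[R_{t+1}]\le R_t-\frac{n-1}{N+n-1}\,R_t=\frac{R_t}{1+\rho} \ . \qedhere
\]
\end{proof}

Iterating this inequality covers the whole first phase. Let $G_q$ be the event that $k_\tau-1\ge qN$.

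\begin{lemma}\label{firstphase}
For every fixed $0<q<p$, the event $G_q$ holds with high probability.
\end{lemma}
\begin{proof}
Condition on a set of active nodes satisfying \eqref{typical}; the estimates below are uniform over such sets. We have
$$(1+\rho)^L\ge(1+p)^L(1-N^{-1/3})^L\ge N/2 \ .$$
The source is still the only informed node at time $\ell$ with probability $(1-\rho)^\ell\to0$. Otherwise $R_\ell\le N$, and $L+\ell$ applications of Lemma \ref{contraction} give
$$\E[R_\tau\mid k_\ell\ge2]\le\frac{N}{(1+\rho)^{L+\ell}}\le\frac{2}{(1+\rho)^{\ell}}\longrightarrow0 \ .$$
If $k_\ell\ge 2$ and $G_q$ fails, then $R_\tau>\rho/q-1$, and this threshold tends to $p/q-1>0$. Markov's inequality completes the proof.
\end{proof}

In the other direction, no algorithm can make the mean grow faster.

\begin{lemma}\label{lowerbound}
For every algorithm and every integer $t\ge0$, $\E[k_t]\le(1+p)^t$.
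\end{lemma}
\begin{proof}
Fix the random bits of the algorithm, and reveal whether a node other than the source is active only when it is first addressed. What has been revealed by time $t$ determines $k_t$ and the at most $k_t$ addresses used next. Only an unrevealed node can become newly informed, and each such node is still active with probability $p$. Hence $\E[k_{t+1}]\le(1+p)\E[k_t]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
Let $t=\big\lfloor\frac{\log N}{\log(1+p)}-K\big\rfloor$, which we may assume is nonnegative. By \eqref{typical}, Lemma \ref{lowerbound} and Markov's inequality,
\[
\Pr(T\le t)\le\Pr\Big(n<\frac{pN}2\Big)+\Pr\Big(k_t\ge\frac{pN}2\Big)\le o(1)+\frac{2}{p(1+p)^K}\longrightarrow0 \ . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{naive}]
Fix $0<q<p$ and let $m=\lceil(\log N+\ell)/q\rceil$. Given $G_q$, at least $qN$ messages are sent in each time unit after $\tau$. The probability that some node is missed throughout the next $m$ time units is then at most $Ne^{-qm}\le e^{-\ell}$. By Lemma \ref{firstphase}, $T\le\tau+m$ with high probability. This gives the upper bound, as $q$ can be arbitrarily close to $p$.

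For the lower bound, fix $0<\epsilon<\frac12$ and let $M=\lfloor(1-\epsilon)N\log N\rfloor$. Draw an infinite sequence of independent uniform addresses in advance, and let the messages use them in order. Given an active set satisfying \eqref{typical}, count the active nodes, other than the source, missed by the first $M$ addresses. This count has mean $(n-1)(1-\frac1N)^M=(p+o(1))N^\epsilon$, and by Lemma \ref{bins} its variance is no larger. By Chebyshev's inequality, with high probability it is positive, so more than $M$ messages are needed.

By Lemma \ref{lowerbound}, the expected number of messages in the first $L$ time units is at most $\sum_{t<L}(1+p)^t=O(N)$. With high probability there are therefore at most $\ell N=o(N\log N)$ of them. Each later time unit adds at most $n=(p+o(1))N$ messages. Hence $T>L+\frac{1-2\epsilon}{p}\log N$ with high probability.
\end{proof}

\section{The Cyclic Algorithm}

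Both cyclic algorithms depend on where the informed nodes lie at time $\tau$, and this is settled by symmetry. From now on we do not condition on the set of active nodes.

\begin{lemma}\label{symmetry}
For $0<q<p$ and every set $S$ of nodes,
$$\Pr(\text{no node of $S$ is informed at time $\tau$}\mid G_q)\le(1-q)^{|S|} \ .$$
\end{lemma}
\begin{proof}
We may assume $0\notin S$. The joint law of the active set and the first phase is unchanged by permuting $1,\ldots,N-1$. So, given $k_\tau-1=j\ge qN$, the informed nodes among these form a uniform subset of size $j$. Inspect the nodes of $S$ one at a time. As long as no informed node has been found, the next one is informed with probability at least $j/(N-1)\ge q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cyclic}]
Fix $0<q<p$ and let $m=\big\lceil\frac{\log N+\ell}{-\log(1-q)}\big\rceil$. By Lemmas \ref{firstphase} and \ref{symmetry}, the probability that some $m$ consecutive nodes include no informed node at time $\tau$ is at most $o(1)+N(1-q)^m=o(1)$. Outside this event $T\le\tau+m$. Again $q$ can be arbitrarily close to $p$.
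\end{proof}

\section{The Improved Cyclic Algorithm}\label{sec:improved}

The second phase begins with two sweeps of $\ell$ time units each. In a sweep, every node that is informed at its start addresses all the other nodes of its segment. If a segment contains an informed node at time $\tau$, then the first sweep informs all its active nodes. In the second sweep they all hear from one another, so each learns the list of active nodes of the segment, and hence whether it is good.

After the sweeps only the good segments transmit. The active nodes of a good segment use their common list to divide the next segment evenly among themselves. There are at least $p\ell/2$ of them, so they cover it in $\lceil2/p\rceil$ time units. They continue in this way around the cycle. It remains to show that every segment has a good one shortly before it. Put
$$r=\left\lceil\frac{20\log N}{p\ell}\right\rceil \ .$$

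\begin{lemma}\label{runs}
With high probability, every run of $r+1$ cyclically consecutive segments includes one with at least $p\ell/2$ informed nodes at time $\tau$.
\end{lemma}
\begin{proof}
Let $q=0.9p$. By Lemma \ref{firstphase} we may condition on $G_q$. Fix a run, and let $W$ be the union of $r$ of its segments of full length, so that $m=|W|=r\ell$. Let $Y$ be the number of informed nodes in $W$ at time $\tau$. Exactly $2^{m-Y}$ subsets of $W$ contain no informed node, so Lemma \ref{symmetry} gives
$$\E[2^{-Y}]\le2^{-m}\sum_{S\subseteq W}(1-q)^{|S|}=\Big(1-\frac q2\Big)^m\le e^{-qm/2} \ .$$
By Markov's inequality, and since $\log2<0.7$,
$$\Pr(Y<pm/2)\le2^{pm/2}e^{-qm/2}\le e^{-pm/10}\le N^{-2} \ .$$
If $Y\ge pm/2$, then one of the $r$ segments has at least $p\ell/2$ informed nodes. A union bound over the at most $N$ runs finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{improved}]
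A segment with at least $p\ell/2$ informed nodes at time $\tau$ is good. By Lemma \ref{runs}, with high probability every segment has a good segment among its $r+1$ predecessors. In that case
\[
T\le\tau+2\ell+(r+1)\lceil2/p\rceil=\frac{\log N}{\log(1+p)}+O\big(\sqrt{\log N}\big) \ . \qedhere
\]
\end{proof}

Our definition of a good segment is the one in the introduction of \cite{GG}. Section 6 of that paper asks instead for at least $(1-2\epsilon)p\ell/2$ informed nodes. The segments supplied by Lemma \ref{runs} meet this requirement too, so the proof covers both versions of the algorithm.

\end{document}
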